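# Inverting a Large Covariance Matrix With a Known Bounded-Degree Network: Minimax Rates From the Range of a Random Walk

Claude

*Autonomous unpublished manuscript*

**Abstract**

Portfolio weights depend on the inverse of a covariance estimate. We ask how many observations are needed before a network-based estimate can be inverted. The data are $T$ independent Gaussian vectors in dimension $N$, all nonzero covariances lie on a known network of bounded degree, and the correlation matrix has smallest eigenvalue at least $1/\kappa$. Let $\mathcal R$ be the largest expected number of distinct vertices that a stationary reversible walk on the network visits in a geometric time with mean $\kappa$. For every such network, the minimax relative excess variance of the global minimum variance portfolio, truncated at one, is of order $\mathcal R/T$ once $T$ exceeds $\mathcal R$ by a polylogarithmic factor. It is bounded away from zero when $T\le\mathcal R$. A polynomial-time estimator attains the rate. On large rings, two-dimensional tori and expanders, $\mathcal R$ is of order $\sqrt\kappa$, $\kappa/\log\kappa$ and $\kappa$. By contrast, the Network Guided Estimator with any fixed threshold needs at least order $\min(\kappa^2,N)$ observations to be reliable in relative error, unless the network is a disjoint union of cliques.

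## 1 Introduction and Literature Review

Many uses of a covariance matrix in finance go through its inverse. Let $X_1,\dots,X_T$ be independent $N$-dimensional returns with mean zero and covariance $\Sigma$. The sample covariance matrix and the global minimum variance portfolio are

$$S=\frac1T\sum_{t=1}^TX_tX_t^\intercal=[\hat\sigma_{ij}],\qquad w_\Sigma=\frac{\Sigma^{-1}\mathbf 1}{\mathbf 1^\intercal\Sigma^{-1}\mathbf 1}. \tag{1}$$

When $N>T$, the matrix $S$ is singular, so some structure is needed before an estimate can be substituted into (1).

Sparsity is the most studied structure. Bickel and Levina (2008a, 2008b) analyze thresholding and banding. Cai and Zhou (2012) and Cai, Zhang and Zhou (2010) find the corresponding minimax rates. Levina and Vershynin (2012) and Chen, Gittens and Tropp (2012) treat an arbitrary known pattern of entries, and Bien (2019) bands along a known graph.

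Ge, Li, Linton and Liu (2021) obtain the pattern from an auxiliary network $L$ among firms. Their Network Guided Estimator retains $\hat\sigma_{ij}$ for linked pairs and thresholds the other off-diagonal entries. They prove an operator norm rate in which the network enters through its maximum degree, and then evaluate the estimator by its minimum variance portfolio. Ge, Li, Linton, Liu and Su (2024) develop thresholding and banding versions of the method.

The step from that rate to the portfolio is costly when linked assets are strongly correlated, which is the case the network is meant to capture. Suppose the variances are one and the smallest eigenvalue is $1/\kappa$. An operator norm error of order $\sqrt{\log N/T}$ then controls the inverse only for $T\gtrsim\kappa^2\log N$. Positive definiteness is also at risk. Guillot and Rajaratnam (2012) show that deleting the entries outside a graph preserves it for all matrices only if the graph is a disjoint union of cliques.

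Likelihood methods use the zeros more efficiently; see Anderson (1973), Chaudhuri, Drton and Richardson (2007), and Zwiernik, Uhler and Richards (2017). However, Drton, Fox, Käufl and Pouliot (2019) show that the likelihood is unbounded when $T$ is below the size of the largest connected component. Guarantees without condition number bounds exist for certain models with a sparse *inverse* covariance (Kelner, Koehler, Meka and Moitra, 2020), but that is a different restriction. For a connected network, the guarantees we know therefore require either $T\gtrsim\kappa^2$ or $T\gtrsim N$.

This paper determines the sample size that is really needed, up to logarithmic factors, for Gaussian data and any known bounded-degree network that contains all nonzero covariances. It is the number $\mathcal R$ of distinct assets that a random walk on the network can visit in about $\kappa$ steps. Beyond that sample size, the minimax excess variance of the portfolio is $\mathcal R/T$ up to constants depending only on the degree. So the geometry of the network matters, although the operator norm rate does not reflect it. On a long ring the requirement falls from $\kappa^2$ to $\sqrt\kappa$, up to logarithms.

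The walk appears because its occupation times turn any portfolio into a random portfolio with the same mean, a controlled second moment, and at most $\mathcal R$ assets on average. Estimation is then no harder than in a problem of that dimension. Conversely, the generator of the walk supplies the least favourable covariance matrices.

## 2 Estimator and Convergence Rate

We write $\|\cdot\|$ for the operator or Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|x\|_A^2=x^\intercal Ax$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

Let $L$ be a simple undirected graph on $\{1,\dots,N\}$. Let $\mathcal S_L$ be the space of symmetric matrices whose off-diagonal entries vanish at unlinked pairs. We consider the uniformity class

$$\mathcal U(L,\kappa)=\left\{\Sigma\in\mathcal S_L:\ \Sigma\succ0,\ \ \Sigma\succeq\kappa^{-1}\operatorname{diag}\Sigma\right\}.$$

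The last condition says that the correlation matrix has no eigenvalue below $1/\kappa$. For a symmetric estimate $\tilde\Sigma$ and a portfolio $\hat w$ with $\mathbf 1^\intercal\hat w=1$, the losses are

$$\ell(\tilde\Sigma,\Sigma)=\left\|\Sigma^{-1/2}\tilde\Sigma\,\Sigma^{-1/2}-I\right\|,\qquad \mathcal E(\hat w,\Sigma)=\frac{\hat w^\intercal\Sigma\hat w}{w_\Sigma^\intercal\Sigma w_\Sigma}-1.$$

The first is the largest relative error in the predicted variance of any portfolio. The second is the relative excess variance of $\hat w$.

A *weighting* assigns a number $\omega_{ij}>0$ to each link, normalized so that the numbers $\pi_i=\sum_j\omega_{ij}$ sum to one. It defines a walk with $\xi_0\sim\pi$ that moves from $i$ to $j$ with probability $\omega_{ij}/\pi_i$. Put $\beta=1-1/\kappa$. Let $\tau$ be independent of the walk with $P(\tau>n)=\beta^n$ for $n\ge0$, so that $E\tau=\kappa$. The *range of the network* is

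$$\mathcal R=\mathcal R(L,\kappa)=\sup_\omega R(\omega),\qquad R(\omega)=E\,\#\{\xi_0,\dots,\xi_{\tau-1}\}. \tag{2}$$

We now define the estimator. For $A\succ0$, let

$$\mathcal P_A(S)=\arg\min_{\Delta\in\mathcal S_L}\left\|A^{-1/2}(\Delta-S)A^{-1/2}\right\|_F .$$

Put $K=\lceil\log_2(4(d+1)\kappa)\rceil$ and $t_k=2(d+1)2^{-k}$, where $d$ bounds the degrees of $L$. Take $K+1$ disjoint batches of $\lfloor T/(2K+2)\rfloor$ observations, with sample covariances $S_0,\dots,S_K$. Let $S_*$ be the sample covariance of the remaining observations, of which there are at least $T/2$. With $\hat D=\operatorname{diag}S_0$, set

$$A_0=t_0\hat D,\qquad A_k=\mathcal P_{A_{k-1}}(S_k)+t_k\hat D\quad(1\le k\le K),\qquad \hat\Sigma=\mathcal P_{A_K}(S_*). \tag{3}$$

If one of these matrices is not positive definite, we stop and return $\hat D$.

Each step is a linear least squares problem, namely the scoring step of Anderson (1973). It uses the sample covariances of unlinked pairs, whose means are zero, to correct those of linked pairs. Halving a ridge term to build successive preconditioners is an idea from spectral sparsification (Li, Miller and Peng, 2013; Kapralov et al., 2017). Kamath, Li, Singhal and Ullman (2019) use a related recursion for private covariance estimation.

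**Assumption 1.**

1. The observations are independent $N(0,\Sigma)$, with $\Sigma\in\mathcal U(L,\kappa)$ and $\kappa\ge2$.
2. The network $L$ is known, and every vertex has degree between $1$ and $d$.

**Remark.**

1. A link may carry zero covariance, so $L$ may contain false links. It may not miss true ones. In the class of Ge et al. (2021), this is the case with no small elements outside the network.
2. The estimator does not use $\mathcal R$, and it uses $\kappa$ only through $K$. Any larger $K$ also works if $\log(d\kappa)$ is replaced by $K$ in (4) below.

**Theorem 1.** *Suppose Assumption 1 holds and, for a sufficiently large $C$,*

$$T\ge C\,d^2\,\mathcal R\,\log(d\kappa)\log^2(NT). \tag{4}$$

*Then, with probability at least $1-(NT)^{-3}$,*

$$\ell(\hat\Sigma,\Sigma)\le Cd\sqrt{\frac{\mathcal R\log(NT)}{T}}.$$

*Moreover, $E\min\{\mathcal E(w_{\hat\Sigma},\Sigma),1\}\le Cd^2\mathcal R/T$.*

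**Theorem 2.** *Under Assumption 1, for every $T\ge1$,*

$$\inf_{\hat w}\sup_{\Sigma\in\mathcal U(L,\kappa)}E\min\{\mathcal E(\hat w,\Sigma),1\}\ \ge\ c\min\left\{\frac{\mathcal R}{T},1\right\},$$

*where the infimum is over all portfolio rules. The same lower bound holds for $\inf_{\tilde\Sigma}\sup_\Sigma E\min\{\ell(\tilde\Sigma,\Sigma)^2,1\}$.*

For bounded $d$ and under (4), the two portfolio bounds agree up to a constant. The bounds for $\ell$ agree up to a factor $\sqrt{\log(NT)}$. Both losses are unchanged when all returns are multiplied by a common constant, so Theorem 2 remains true under an additional bound $\sigma_{ii}\le M$.

## 3 Examples

By Lemma 1 in the Appendix, (2) is a concave maximization problem. It is easy to bound for the usual networks.

**Proposition 1.** *Let $\kappa\ge2$ and let $L$ have no isolated vertices.*

1. *If the largest connected component has $N_{\max}$ vertices, then*
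$$\tfrac1{16}\min(N_{\max},\sqrt\kappa)\le\mathcal R\le\min(N_{\max},\kappa).$$
2. *If $L$ is the torus $(\mathbb Z/n\mathbb Z)^k$ with $n\ge\max(3,\sqrt\kappa)$, then $\mathcal R$ is of order $\sqrt\kappa$ for $k=1$, $\kappa/\log\kappa$ for $k=2$, and $\kappa$ for $k\ge3$. The constants depend only on $k$.*
3. *If $L$ is regular and its simple random walk has second largest eigenvalue at most $1-\gamma$, where $0<\gamma\le1$, then $\mathcal R\ge\frac12\min(N,\gamma\kappa)$.*

The orders in part 2 are the classical ones for the range of simple random walk (Dvoretzky and Erdős, 1951). Parts 1 to 3 show that, among large connected networks of bounded degree, rings are the easiest and expanders are the hardest, up to constants.

Part 1 also covers the case with no lower bound on the eigenvalues, as in the class of Ge et al. (2021). For $\kappa\ge N^2$, every connected network has $\mathcal R\ge N/16$. Even a perfectly known ring then requires order $N$ observations for a nearly optimal portfolio, the same order as having no network. This is a minimax counterpart of the likelihood threshold of Drton et al. (2019).

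## 4 Comparison With the Network Guided Estimator

Let $s_\lambda$ be a generalized thresholding operator. In particular, $s_\lambda(z)=0$ for $|z|\le\lambda$, and $|s_\lambda(z)-z|\le\lambda$. The Network Guided Estimator $\mathcal T_{L,\lambda}(S)$ applies $s_\lambda$ to the off-diagonal entries of $S$ at unlinked pairs and leaves the other entries unchanged.

**Proposition 2.** *Suppose $L$ has degrees at most $d$ and is not a disjoint union of cliques, and let $\kappa\ge2$. There is a correlation matrix $\Sigma\in\mathcal U(L,\kappa)$ such that, for Gaussian data, every nonrandom $\lambda\ge0$ and every $T\le c\min(\kappa^2,N-d-4)$,*

$$P\big(\ell(\mathcal T_{L,\lambda}(S),\Sigma)\ge1\big)\ge c.$$

*If also $\lambda\ge1/(4\sqrt T)$, then $\mathcal T_{L,\lambda}(S)$ has a negative eigenvalue with probability at least $c$.*

The requirement $T\gtrsim\kappa^2$ therefore belongs to that estimator itself when $N$ is large, and no better analysis can remove it. Raising the threshold does not restore positive definiteness, because linked entries are never shrunk. Table 1 summarizes the comparison.

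| Network | Necessary for any method, and sufficient for (3) up to logarithms | Necessary for $\mathcal T_{L,\lambda}$ |
|---|---|---|
| Ring | $\sqrt\kappa$ | $\kappa^2$ |
| Two-dimensional torus | $\kappa/\log\kappa$ | $\kappa^2$ |
| Three-dimensional torus, or bounded-degree expander | $\kappa$ | $\kappa^2$ |

Table 1: Order of the worst-case sample size for a small relative error $\ell$, under Assumption 1 with $N\ge\kappa^2$.

## 5 Conclusion

For Gaussian returns whose covariances lie on a known bounded-degree network, the difficulty of forming the minimum variance portfolio is measured by the range of a random walk on the network. A short sequence of weighted least squares fits attains the resulting rate. It can require polynomially fewer observations than retaining the linked sample covariances.

Several questions remain. Our upper and lower bounds differ by a factor $d^2$, and the upper bound needs the logarithmic margin in (4). The upper bound also does not cover missed links, small covariances outside the network, common factors, or non-Gaussian data.

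## Appendix

### A.1 Auxiliary Lemmas

For nonnegative link weights $\omega$, put $\Pi=\operatorname{diag}(\pi)$ and $Q_\omega=\Pi-\beta[\omega_{ij}]$. Then

$$f^\intercal Q_\omega f=\sum_{\{i,j\}\in L}\omega_{ij}\left\{\beta(f_i-f_j)^2+\kappa^{-1}(f_i^2+f_j^2)\right\}. \tag{5}$$

In particular $\kappa^{-1}\Pi\preceq Q_\omega\preceq2\Pi$ and $Q_\omega\mathbf 1=\pi/\kappa$. Note that $\beta\ge1/2$. The first lemma collects standard Green function identities.

**Lemma 1.** *Let $\omega$ be a weighting and write $Q_\omega^{-1}=[g_{ij}]$. Let $\nu_i$ count the visits to $i$ at times $0,\dots,\tau-1$, and put $\phi_i=\nu_i/(\kappa\pi_i)$. Then $1\le\pi_ig_{ii}\le\kappa$, $E\phi=\mathbf 1$, $E\phi\phi^\intercal\preceq(2/\kappa)Q_\omega^{-1}$, and*

$$R(\omega)=\kappa\sum_i\frac1{g_{ii}}=\kappa\sum_i\min_{f:\,f_i=1}f^\intercal Q_\omega f. \tag{6}$$

*Proof.* Let $\mathsf P$ be the transition matrix. Then $g_{ij}\pi_j=\sum_{n\ge0}\beta^n(\mathsf P^n)_{ij}$ is the expected number of visits to $j$ starting from $i$. This gives $1\le\pi_ig_{ii}\le\kappa$.

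By stationarity, $E\nu_i=\kappa\pi_i$. By the strong Markov property and the lack of memory of $\tau$, we also have $E\nu_i=P(\nu_i>0)\,\pi_ig_{ii}$. Hence $P(\nu_i>0)=\kappa/g_{ii}$, which gives the first equality in (6). The second follows from the Cauchy–Schwarz inequality.

Splitting pairs of visit times by their order gives

$$E\nu_i\nu_j=2\kappa\pi_i\pi_jg_{ij}-\kappa\pi_i\mathbf 1_{i=j}.$$

Thus $E\phi\phi^\intercal=(2Q_\omega^{-1}-\Pi^{-1})/\kappa$. □

The next lemma compares an arbitrary covariance matrix on the network with a random walk. The identity in its last display is a discrete form of the IMS localization formula (Cycon et al., 1987).

**Lemma 2.** *Let $A=[a_{ij}]\in\mathcal S_L$ be positive definite, let $w\ne0$, and put $W=\operatorname{diag}(w)$. There is a weighting $\omega$ such that*

$$WAW\preceq mQ_\omega,\qquad m=6\kappa\,w^\intercal Aw+4\sum_{i\ne j}|a_{ij}w_iw_j|.$$

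*Proof.* Put $M=WAW$. Consider the semidefinite program that minimizes $\sum_{\{i,j\}\in L}\omega_{ij}$ over unnormalized $\omega\ge0$ subject to $Q_\omega\succeq M$. It is strictly feasible because no vertex is isolated. By strong duality and (5), its value is the supremum of $\sum_{i,j}M_{ij}\langle F_i,F_j\rangle$ over vectors $F_1,\dots,F_N$ that satisfy

$$\beta\|F_i-F_j\|^2+\kappa^{-1}(\|F_i\|^2+\|F_j\|^2)\le1\quad\text{on every link.}$$

Such vectors have $\|F_i\|^2\le\kappa$ for all $i$, and $\|F_i-F_j\|^2\le2$ on links. Put $b_i=(2\kappa-\|F_i\|^2)^{1/2}\ge\sqrt\kappa$. Then

$$|b_i-b_j|=\frac{\big|\|F_i\|^2-\|F_j\|^2\big|}{b_i+b_j}\le\|F_i-F_j\|.$$

So the vectors $F_i'=(F_i,b_i)$ have squared length $2\kappa$, and $\|F'_i-F'_j\|^2\le4$ on links. Since $b^\intercal Mb\ge0$ and $M\in\mathcal S_L$,

$$\begin{aligned}\sum_{i,j}M_{ij}\langle F_i,F_j\rangle&\le\sum_{i,j}M_{ij}\langle F'_i,F'_j\rangle=\sum_{i,j}M_{ij}\left(2\kappa-\tfrac12\|F'_i-F'_j\|^2\right)\\&\le2\kappa\,w^\intercal Aw+2\sum_{i\ne j}|M_{ij}|<\frac m2 .\end{aligned}$$

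Hence some feasible $\omega$ has total weight below $m/2$. Increase all its weights until the total is $m/2$, which preserves feasibility. Dividing by $m$ gives the required weighting. □

**Lemma 3.** *Let $A\in\mathcal U(L,3\kappa)$, and let $(B_k)$ be a Frobenius-orthonormal basis of $A^{-1/2}\mathcal S_LA^{-1/2}$. Then*

$$\Big\|\sum_kB_k^2\Big\|\le v:=24(d+1)^2\mathcal R.$$

*Proof.* Fix a unit vector $u$ and put $w=A^{-1/2}u$, so that $w^\intercal Aw=1$. Since $|a_{ij}|\le\sqrt{a_{ii}a_{jj}}$,

$$\sum_{i\ne j}|a_{ij}w_iw_j|\le d\sum_ia_{ii}w_i^2\le3d\kappa.$$

Lemma 2 gives a weighting with $\|A^{1/2}WQ_\omega^{-1/2}\|^2\le12(d+1)\kappa$. Equivalently, $WQ_\omega^{-1}W\preceq12(d+1)\kappa A^{-1}$. Run the corresponding walk and put $y=W\phi$. By Lemma 1,

$$Ey=w,\qquad Eyy^\intercal\preceq24(d+1)A^{-1},\qquad E\,\#\operatorname{supp}(y)\le\mathcal R.$$

For every $\Delta\in\mathcal S_L$, the vector $\Delta y$ is supported on the set $J$ consisting of $\operatorname{supp}(y)$ and its neighbours. Let $P_y$ be the orthogonal projection onto $A^{-1/2}\mathbb R^J$. Then $E\operatorname{tr}P_y\le(d+1)\mathcal R$.

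For $B=A^{-1/2}\Delta A^{-1/2}$ and a coordinate vector $e_a$,

$$\begin{aligned}(e_a^\intercal Bu)^2&=\big(E\langle P_ye_a,A^{-1/2}\Delta y\rangle\big)^2\\&\le E\|P_ye_a\|^2\cdot\operatorname{tr}\big(\Delta A^{-1}\Delta\,Eyy^\intercal\big)\le24(d+1)\,E\|P_ye_a\|^2\,\|B\|_F^2.\end{aligned}$$

This bounds the squared norm of the linear functional $B\mapsto e_a^\intercal Bu$, which equals $\sum_k(e_a^\intercal B_ku)^2$. Summing over $a$ gives

$$\sum_k\|B_ku\|^2\le24(d+1)\,E\operatorname{tr}P_y\le v.\qquad\square$$

**Lemma 4.** *Let $A\in\mathcal U(L,3\kappa)$ be nonrandom, and let $\Sigma\in\mathcal S_L$ satisfy $0\prec\Sigma\preceq2A$. Let $S'$ be the sample covariance of $n\le T$ independent $N(0,\Sigma)$ vectors. Put*

$$Z=A^{-1/2}(\mathcal P_A(S')-\Sigma)A^{-1/2},\qquad r=4\log(NT).$$

*Then $E\|Zu\|^2\le8v\|u\|^2/n$ for every fixed $u$. If $n\ge r^2v$, then $\|Z\|\le C\sqrt{rv/n}$ with probability at least $1-(NT)^{-4}$.*

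*Proof.* The vectors $Y_t=A^{-1/2}X_t$ have a covariance $\Gamma\preceq2I$ that lies in the span of the $B_k$. Hence

$$Z=\frac1n\sum_{t,k}\big(Y_t^\intercal B_kY_t-\operatorname{tr}B_k\Gamma\big)B_k.$$

The coordinate $(Zu)_a$ is a centred average of the quadratic forms $Y_t^\intercal U_aY_t$, where $U_a=\sum_k(B_ku)_aB_k$. Each has variance $2\operatorname{tr}(U_a\Gamma U_a\Gamma)\le8\|U_a\|_F^2$. By Lemma 3, $\sum_a\|U_a\|_F^2=\sum_k\|B_ku\|^2\le v\|u\|^2$. This proves the first claim.

For the second claim we use the following inequality of Tropp (2012). Let $\epsilon_j$ be independent standard normal or Rademacher variables, and let $M_j$ be fixed $N_1\times N_2$ matrices. With $\sigma^2=\max\{\|\sum M_jM_j^\intercal\|,\|\sum M_j^\intercal M_j\|\}$,

$$P\Big(\Big\|\sum_j\epsilon_jM_j\Big\|\ge x\Big)\le(N_1+N_2)e^{-x^2/2\sigma^2}.$$

Write $[M]_p=(E\|M\|^p)^{1/p}$. When $N_1+N_2\le e^r$, integration gives

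$$\Big[\sum_j\epsilon_jM_j\Big]_r\le C\sigma\sqrt r. \tag{7}$$

*Decoupling.* Let $Y'_t$ be independent copies of $Y_t$. By Jensen's inequality, $[Z]_r$ does not decrease if each centred quadratic form is replaced by

$$Y_t^\intercal B_kY_t-Y_t'^\intercal B_kY'_t=(Y_t+Y'_t)^\intercal B_k(Y_t-Y'_t).$$

The vectors $Y_t\pm Y_t'$ are independent, with covariance $2\Gamma\preceq4I$. Add independent centred normal vectors to bring these covariances up to $4I$, and apply Jensen's inequality again. With independent standard normal vectors $\zeta_t,\zeta'_t$, we get

$$[Z]_r\le\frac4n\Big[\sum_{t,k}(\zeta_t^\intercal B_k\zeta'_t)B_k\Big]_r.$$

Given $(\zeta_t)$, the sum is a Gaussian series in $(\zeta_t')$ with symmetric coefficients. The sum of their squares is $V=\sum_tH_tH_t^\intercal$, where $H_t=\sum_k(B_k\zeta_t)^\intercal\otimes B_k$ is $N\times N^2$. By (7),

$$[Z]_r\le C\sqrt r\,x/n,\qquad x=[V]_{r/2}^{1/2}. \tag{8}$$

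*Bounding $V$.* Each $H_t$ is a Gaussian series in $\zeta_t$, with

$$EH_tH_t^\intercal=\sum_kB_k^2,\qquad EH_t^\intercal H_t=\Big(\sum_kB_k\otimes B_k\Big)^2.$$

Since $\pm2B_k\otimes B_k\preceq B_k^2\otimes I+I\otimes B_k^2$ and $v\ge1$, both matrices have norm at most $v^2$. By (7) and $n^{1/r}\le e$, the $L^r$ norm of $\max_t\|H_t\|$ is at most $Cv\sqrt r$.

We finish with the argument of Rudelson (1999). We have $\|EV\|\le nv$ and $\sum_t(H_tH_t^\intercal)^2\preceq\max_t\|H_t\|^2\,V$. Symmetrization, (7) and the Cauchy–Schwarz inequality give

$$x^2\le nv+2\Big[\sum_t\epsilon_tH_tH_t^\intercal\Big]_{r/2}\le nv+Crv\,x.$$

So $x\le\sqrt{nv}+Crv\le C\sqrt{nv}$. Now (8) gives $[Z]_r\le C\sqrt{rv/n}$, and Markov's inequality gives $P(\|Z\|>e[Z]_r)\le e^{-r}$. □

**Lemma 5.** *Every portfolio satisfies $\mathcal E(\hat w,\Sigma)=\|\hat w-w_\Sigma\|_\Sigma^2/\|w_\Sigma\|_\Sigma^2$. If $\ell(\tilde\Sigma,\Sigma)\le1/2$, then*

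$$\mathcal E(w_{\tilde\Sigma},\Sigma)\le\frac{4\|\Sigma^{-1/2}(\tilde\Sigma-\Sigma)w_\Sigma\|^2}{\|w_\Sigma\|_\Sigma^2}\le4\,\ell(\tilde\Sigma,\Sigma)^2.$$

*Proof.* The vector $\Sigma w_\Sigma$ is proportional to $\mathbf 1$, and the difference of two portfolios is orthogonal to $\mathbf 1$. This gives the identity. For the same reason, $x=w_{\tilde\Sigma}-w_\Sigma$ satisfies $x^\intercal\tilde\Sigma w_{\tilde\Sigma}=x^\intercal\Sigma w_\Sigma=0$. Therefore

$$\tfrac12\|x\|_\Sigma^2\le x^\intercal\tilde\Sigma x=-x^\intercal(\tilde\Sigma-\Sigma)w_\Sigma\le\|x\|_\Sigma\,\|\Sigma^{-1/2}(\tilde\Sigma-\Sigma)w_\Sigma\|.\qquad\square$$

### A.2 Proofs

*Proof of Theorem 1.* By (4), the batch size $n$ is at least a large constant times $r^2v$. We choose that constant so that the tail bound of Lemma 4 is at most $1/6$.

Put $D=\operatorname{diag}\Sigma$. By chi-square tail bounds, $D/2\preceq\hat D\preceq2D$ outside an event of probability at most $2Ne^{-cn}\le(NT)^{-4}$. Assume these inequalities and put $\Sigma_k=\Sigma+t_k\hat D$, which lies in $\mathcal U(L,\kappa)$. We show by induction that, outside a further event of probability $(NT)^{-4}$ for each $k\ge1$,

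$$\tfrac12\Sigma_k\preceq A_k\preceq\tfrac32\Sigma_k. \tag{9}$$

This holds for $k=0$ because $\Sigma\preceq(d+1)D\preceq t_0\hat D$. Whenever (9) holds, we have $\Sigma\preceq2A_k$ and

$$A_k\succeq\frac{1}{2\kappa}\operatorname{diag}\Sigma_k\succeq\frac1{3\kappa}\operatorname{diag}A_k.$$

So Lemma 4 applies to the next batch, conditionally on the earlier ones. For $k<K$ it gives

$$\pm(A_{k+1}-\Sigma_{k+1})\preceq\tfrac16A_k\preceq\tfrac14\Sigma_k\preceq\tfrac12\Sigma_{k+1},$$

which completes the induction.

The choice of $K$ gives $t_K\hat D\preceq D/\kappa\preceq\Sigma$. Thus $A=A_K$ satisfies $\Sigma/2\preceq A\preceq3\Sigma$. Apply Lemma 4 to $S_*$, with error matrix $Z$. Outside one more event of probability $(NT)^{-4}$,

$$\ell(\mathcal P_A(S_*),\Sigma)\le3\|Z\|\le\min\left\{\tfrac12,\ C\sqrt{rv/T}\right\}.$$

In particular $\mathcal P_A(S_*)$ is positive definite and equals $\hat\Sigma$. The total failure probability is at most $(K+2)(NT)^{-4}\le(NT)^{-3}$. This proves the first claim.

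On the same event, Lemma 5 gives

$$\mathcal E(w_{\hat\Sigma},\Sigma)\le12\,\|ZA^{1/2}w_\Sigma\|^2/\|w_\Sigma\|_\Sigma^2.$$

Condition on the first $K+1$ batches. Then $A^{1/2}w_\Sigma$ is fixed, with squared norm at most $3\|w_\Sigma\|^2_\Sigma$. By Lemma 4, the right side has conditional mean at most $Cv/T$. The failure event contributes at most $(NT)^{-3}$ to the truncated risk. □

*Proof of Theorem 2.* Minimax risks do not increase with $T$, and $\mathcal R\ge1$. It therefore suffices to treat $T\ge\mathcal R$. Choose a weighting with $R(\omega)\ge\mathcal R/2$, and write $Q=Q_\omega$ and $Q^{-1}=[g_{ij}]$. We use a version of Assouad's method, applied link by link.

*Step 1: a Hardy inequality.* We claim that, for all $x$,

$$\sum_i\frac{x_i^2}{g_{ii}}\le10\,\mathcal R\,\|x\|_Q^2. \tag{10}$$

Let $x\neq0$ and $W=\operatorname{diag}(x)$. We have $\sum_{i\ne j}|Q_{ij}x_ix_j|\le x^\intercal\Pi x\le\kappa\|x\|_Q^2$. So Lemma 2 gives a weighting $\omega'$ with $WQW\preceq10\kappa\|x\|_Q^2\,Q_{\omega'}$. For every $f$ with $f_i=1$,

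$$\frac{x_i^2}{g_{ii}}=\frac{(Wf)_i^2}{g_{ii}}\le\|Wf\|_Q^2\le10\kappa\|x\|_Q^2\,f^\intercal Q_{\omega'}f.$$

Minimize over $f$, sum over $i$, and use (6) for $\omega'$. This proves (10).

*Step 2: the hypotheses.* Put

$$\delta_i=\frac1{8\sqrt{T\pi_ig_{ii}}}\le\frac18.$$

For $h\in\prod_i\{1,1+\delta_i\}$, let $H=\operatorname{diag}(h)$ and $z_h=\sum_i\pi_ih_i\in[1,2]$. Define

$$Q_h=Q+\kappa^{-1}\Pi(H-I),\qquad\Sigma_h=(\Pi H)^{-1}Q_h(\Pi H)^{-1}.$$

Since $Q_h\succeq\kappa^{-1}\Pi H\succeq\kappa^{-1}\operatorname{diag}Q_h$, we have $\Sigma_h\in\mathcal U(L,\kappa)$.

Also $\Sigma_h\Pi h=\mathbf 1/\kappa$. So the optimal portfolio is $\Pi f_h$ with $f_h=h/z_h$, and its variance is $1/(\kappa z_h)$. For a portfolio rule $\hat w$, put $\hat f=\Pi^{-1}\hat w$. Lemma 5 gives

$$\mathcal E(\hat w,\Sigma_h)=\kappa z_h\|H^{-1}(\hat f-f_h)\|_{Q_h}^2\ge\kappa\|H^{-1}(\hat f-f_h)\|_Q^2.$$

*Step 3: a common metric.* By $Q\preceq2\Pi$, (10) and $T\ge\mathcal R$,

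$$\|(H-I)x\|_Q^2\le2\sum_i\pi_i\delta_i^2x_i^2=\frac1{32T}\sum_i\frac{x_i^2}{g_{ii}}\le\|x\|_Q^2.$$

Thus $\|Hx\|_Q\le2\|x\|_Q$ for all $x$. It follows that

$$\mathcal E(\hat w,\Sigma_h)\ge\frac\kappa4\|\hat f-f_h\|_Q^2,\qquad\|f_h\|_Q\le2\|\mathbf 1\|_Q=\frac2{\sqrt\kappa}.$$

Let $\tilde f$ be a member of the finite set $\{f_h\}$ nearest to $\hat f$ in $\|\cdot\|_Q$. Then $\|\tilde f-f_h\|_Q\le\min\{2\|\hat f-f_h\|_Q,\,4/\sqrt\kappa\}$ for every $h$. Hence

$$\min\{\mathcal E(\hat w,\Sigma_h),1\}\ge\frac\kappa{16}\|\tilde f-f_h\|_Q^2. \tag{11}$$

*Step 4: neighbouring hypotheses are close.* Suppose $h_i=1$ and $h'=h+\delta_ie_i$. Multiply the observations by $\Pi H$ and put $\varepsilon=\delta_i/(1+\delta_i)$. The two covariance matrices become $Q_h$ and

$$(I-\varepsilon e_ie_i^\intercal)\left(Q_h+\kappa^{-1}\pi_i\delta_ie_ie_i^\intercal\right)(I-\varepsilon e_ie_i^\intercal).$$

Since $(Q_h)_{ii}=\pi_i$, their difference is

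$$\Delta=-\varepsilon(e_ie_i^\intercal Q_h+Q_he_ie_i^\intercal)+\left\{\varepsilon^2+(1-\varepsilon)^2\delta_i/\kappa\right\}\pi_ie_ie_i^\intercal.$$

Using $(Q_h^{-1})_{ii}\le g_{ii}$ and $1\le\pi_ig_{ii}\le\kappa$, we obtain

$$\|Q_h^{-1/2}\Delta Q_h^{-1/2}\|_F\le2\delta_i\sqrt{\pi_ig_{ii}}+\delta_i^2\pi_ig_{ii}+\delta_i\le\frac1{2\sqrt T}.$$

Let $\mu_j$ be the eigenvalues of $Q_h^{-1/2}\Delta Q_h^{-1/2}$. The Kullback–Leibler divergence between the laws of the two samples is

$$\frac T2\sum_j\{\mu_j-\log(1+\mu_j)\}\le\frac T2\sum_j\mu_j^2\le\frac18.$$

By Pinsker's inequality, their total variation distance is at most $1/4$.

*Step 5: summing over links.* Fix a link $\{i,j\}$. Put $\psi(h)=(h_i-h_j)/z_h$ and $\tilde\psi=\tilde f_i-\tilde f_j$. For $h,h'$ as in Step 4 we have $h_i\le h_j$, so

$$\psi(h')-\psi(h)=\frac{\delta_i\{z_h-\pi_i(h_i-h_j)\}}{z_hz_{h'}}\ge\frac{\delta_i}2.$$

Integrating against the minimum of the two densities gives

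$$E_h(\tilde\psi-\psi(h))^2+E_{h'}(\tilde\psi-\psi(h'))^2\ge\frac34\cdot\frac{\delta_i^2}8.$$

Now let $h$ be uniform on the cube. Pairing its points in direction $i$ shows that $E(\tilde\psi-\psi(h))^2\ge\delta_i^2/32$. By symmetry the same holds with $\delta_j$, so this risk is at least $(\delta_i^2+\delta_j^2)/64$. By (5), $\beta\ge1/2$ and (6),

$$E\|\tilde f-f_h\|_Q^2\ge\frac1{128}\sum_{\{i,j\}\in L}\omega_{ij}(\delta_i^2+\delta_j^2)=\frac1{128}\sum_i\pi_i\delta_i^2=\frac{R(\omega)}{2^{13}\kappa T}.$$

Together with (11), this proves the portfolio bound.

Finally, given an estimator $\tilde\Sigma$, use the portfolio $w_{\tilde\Sigma}$ when $\tilde\Sigma\succ0$ and equal weights otherwise. Lemma 5 gives $\min\{\mathcal E,1\}\le4\min\{\ell^2,1\}$, which proves the second bound. □

*Proof of Proposition 1.* The last expression in (6) is defined for all nonnegative weights. It is nonnegative, and it is concave because it is a sum of minima of linear functions. Its supremum is therefore unchanged if zero weights are allowed.

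1. The walk stays in one component and visits at most $\tau$ vertices. This gives the upper bound. For the lower bound, choose a subtree with $s=\min(N_{\max},\lceil\sqrt\kappa\rceil)\ge2$ vertices. Give its links weight $1/(2(s-1))$ and all other links weight zero. Let $f_i=1$ at a vertex of the subtree. If $f\ge1/2$ throughout the subtree, then $f^\intercal Q_\omega f\ge1/(4\kappa)$. Otherwise $f$ falls by at least $1/2$ along a path of at most $s-1$ links, and (5) gives
$$f^\intercal Q_\omega f\ge\frac1{16(s-1)^2}\ge\frac1{16\kappa}.$$
By (6), $\mathcal R\ge s/16$.

2. The function $R$ is concave and invariant under automorphisms of the torus, which act transitively on links. Equal weights are therefore optimal. Fourier diagonalization and (6) give
$$\frac\kappa{\mathcal R}=\frac1N\sum_m\Big\{\frac1\kappa+\frac\beta k\sum_{j=1}^k\Big(1-\cos\frac{2\pi m_j}n\Big)\Big\}^{-1},$$
where $m$ runs over the integer points of $(-n/2,n/2]^k$. Each summand is of order $(\kappa^{-1}+\|m/n\|^2)^{-1}$. The mesh $1/n$ is at most $\kappa^{-1/2}$, so the average is of the same order as $\int_0^1x^{k-1}(\kappa^{-1}+x^2)^{-1}dx$. This integral is of order $\sqrt\kappa$, $\log\kappa$ and $1$ for $k=1$, $k=2$ and $k\ge3$ respectively.

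3. With equal weights, the spectral decomposition gives $\pi_ig_{ii}=[(I-\beta\mathsf P)^{-1}]_{ii}\le\kappa/N+1/\gamma$. Substituting into (6) gives the claim. □

*Proof of Proposition 2.* The network contains an induced path on three vertices. Label it so that $\{1,2\}$ and $\{2,3\}$ are links and $\{1,3\}$ is not. Let $\Sigma$ equal the identity except that $\sigma_{12}=\sigma_{23}=-\beta/\sqrt2$, symmetrically. Its smallest eigenvalue is $1/\kappa$, with eigenvector $u=(1,\sqrt2,1,0,\dots,0)^\intercal/2$. So $\Sigma\in\mathcal U(L,\kappa)$.

Suppose first that $\lambda\ge1/(4\sqrt T)$. The variable $\sqrt T\hat\sigma_{13}$ is distributed as a standard normal times an independent $(\chi^2_T/T)^{1/2}$. It therefore lies in $[1/8,1/4]$ with probability at least an absolute constant $c_1>0$. On that event $s_\lambda(\hat\sigma_{13})=0$, and

$$u^\intercal\mathcal T_{L,\lambda}(S)u=u^\intercal Su-\frac{\hat\sigma_{13}}2\le u^\intercal Su-\frac1{16\sqrt T}.$$

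By Markov's inequality, $P(u^\intercal Su\ge1/(16\sqrt T))\le16\sqrt T/\kappa$. This is at most $c_1/2$ when $T\le c\kappa^2$. So with probability at least $c_1/2$ the estimate has a negative eigenvalue, and then $\ell>1$.

Suppose next that $\lambda<1/(4\sqrt T)$. Let $J$ consist of the vertices $j\ge5$ that are not linked to vertex $4$. Then $|J|\ge N-d-4\ge2T$. The sum $\sum_{j\in J}\hat\sigma_{4j}^2$ is distributed as $\chi^2_T\chi^2_{|J|}/T^2$ with independent factors. It exceeds $|J|/T$ with probability bounded below by an absolute constant. On that event,

$$\Big(\sum_{j\in J}s_\lambda(\hat\sigma_{4j})^2\Big)^{1/2}\ge\sqrt{|J|/T}-\lambda\sqrt{|J|}\ge\tfrac34\sqrt{|J|/T}>1.$$

These are entries of one row of $\Sigma^{-1/2}\mathcal T_{L,\lambda}(S)\Sigma^{-1/2}-I$, so again $\ell>1$. □
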